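\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of Valid Inference for Synthetic Controls with Spillover Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference for synthetic control methods often takes its critical values from pre-treatment residuals. Cao and Dowd showed that a test of this kind, built on their asymptotically unbiased estimator, has correct asymptotic size in the presence of spillover effects. In this paper, we give a short proof of their theorem. We bound the effect of estimation on the empirical distribution of the pre-treatment statistics by its effect in one non-random period, where the continuous mapping theorem applies directly. The argument involves no smoothing, no auxiliary rates, no density and no second moments. The same lemma yields their theorem without spillovers. As a by-product, we justify leave-one-out critical values in stationary factor models.
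\end{abstract}

\section{Introduction}

The synthetic control method (SCM) of \citet{AG} and \citet{ADH} predicts the untreated outcome of a treated unit by a weighted average of control units. The prediction is contaminated when the treatment also reaches the controls. \citet{CD}, hereafter CD, address this by fitting a synthetic control for every unit and imposing a known linear structure on the effects. They obtain an asymptotically unbiased estimator (their Theorem 1). They then show that the end-of-sample test of \citet{Andrews} is asymptotically valid, first without spillovers (Theorem 2) and then with them (Theorem 3). We regard Theorem 3 as the main result, since it draws on both of the others.

The difficulty lies in the critical value. It is a quantile of $T$ pre-treatment statistics, each of which contains estimated parameters, possibly a different estimate in each period. These statistics enter the empirical distribution through a discontinuous indicator. CD therefore bound all $T$ estimation errors at once and smooth the indicator.

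Our aim is to show that both steps can be omitted. Fix a threshold. In each period, there is some probability that the estimated statistic and its population version fall on opposite sides of it. The expected fraction of periods in which this happens is at most the largest of these probabilities. The period attaining that maximum is not random, so its error has the stationary distribution, and the continuous mapping theorem sends the maximum to zero. The ergodic theorem does the rest.

We prove all three theorems under CD's assumptions and keep their numbering. One point of wording needs care. CD state that the empirical distribution converges throughout a neighborhood of the critical value, and their proof takes the limit distribution to have no atoms there. We prove convergence at every continuity point, which contains the statement so understood. Section \ref{sec_atoms} shows that it cannot be extended to atoms.

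This paper is related to three lines of work. First, the smoothing argument comes from \citet{AK}, and is followed by CD and by \citet{CL}. Second, \citet{CWZ18,CWZ21} and \citet{XX} compare estimated and population empirical distributions to obtain finite-sample bounds for conformal inference, assuming a bounded density and a small mean squared estimation error. We make the same comparison. Third, and closest to our argument, \citet{AF} study a difference-in-differences bootstrap by comparing residuals with errors at randomly drawn indices. Section \ref{sec_comparison} describes which steps of these proofs we avoid. The probabilistic tools we use are all standard.

Section \ref{sec_model} sets out the model and Section \ref{sec_estimation} the estimator. Section \ref{sec_inference} states the key lemma and the results on testing. Section \ref{sec_discussion} discusses atoms, the factor model and other proofs. All proofs are collected in Section \ref{sec_proofs}.

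\section{Model Specification}
\label{sec_model}

We observe $N$ units in periods $t=1,\dots,T+1$, with $N$ fixed and $T\to\infty$. Unit 1 is treated in the last period only. Write $Y_t=(y_{1,t},\dots,y_{N,t})'$ for the observed outcomes and $Y_t(0)$ for the outcomes when nobody is treated. Then $Y_t=Y_t(0)$ for $t\le T$, and
\[
Y_{T+1}=Y_{T+1}(0)+\alpha,\qquad \alpha=A\gamma .
\]
The fixed vector $\alpha$ holds the direct effect $\alpha_1$ and the spillover effects $\alpha_2,\dots,\alpha_N$. The spillover structure $A\in\mathbb R^{N\times k}$ is known, while $\gamma\in\mathbb R^k$ is not.

As in \citet{FP}, each synthetic control includes an intercept:
\begin{equation}
\label{eq_scm}
(\widehat a_i,\widehat b_i)\in\underset{c\in\mathbb R,\ w\in\mathcal W^{(i)}}{\arg\min}\ \sum_{t=1}^T(y_{i,t}-c-Y_t'w)^2,
\end{equation}
where $\mathcal W^{(i)}=\{w\in\mathbb R^N_+:w_i=0,\ \sum_jw_j=1\}$. Stack these fits into $\widehat a=(\widehat a_1,\dots,\widehat a_N)'$ and $\widehat B=(\widehat b_1,\dots,\widehat b_N)'$. Let $a=(a_1,\dots,a_N)'$ and $B=(b_1,\dots,b_N)'$ denote their non-random probability limits, and define the errors
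\[
u_t=(u_{1,t},\dots,u_{N,t})'=(I-B)Y_t(0)-a .
\]
We also write $x_t=(1,Y_t')'$, $\theta_0=[a\ B]$ and $\widehat\theta=[\widehat a\ \widehat B]$. Stationarity is meant in the strict sense.

\section{The Estimator}
\label{sec_estimation}

For an $N\times N$ matrix $\tilde B$, let
\[
G(\tilde B)=A\{A'(I-\tilde B)'(I-\tilde B)A\}^{-1}A'(I-\tilde B)',
\]
with $G(\tilde B)=0$, say, if the inverse does not exist. Put $G=G(B)$ and $M=(I-B)'(I-B)$. CD estimate $\gamma$ by regressing the post-treatment residual on $(I-\widehat B)A$, which gives
\[
\widehat\alpha=G(\widehat B)\{(I-\widehat B)Y_{T+1}-\widehat a\}.
\]

\begin{assum}
\label{as1}
\emph{(a)} $\{u_t\}$ is stationary with $E[u_t]=0$;\\
\emph{(b)} $\widehat a\to_pa$ and $\widehat B\to_pB$;\\
\emph{(c)} $(\widehat B-B)Y_{T+1}(0)\to_p0$;\\
\emph{(d)} $A'MA$ is invertible.
\end{assum}

Part (d) makes $G(\cdot)$ continuous at $B$ and gives $G(I-B)A=A$. We need nothing else about $G(\cdot)$.

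\begin{thm}
\label{thm1}
Under Assumption \ref{as1}, $\widehat\alpha=\alpha+Gu_{T+1}+o_p(1)$, and $E[Gu_{T+1}]=0$.
\end{thm}

CD's proof of this expansion is already brief, and we repeat it in condensed form for completeness. The simplification concerns the next section.

\section{Statistical Inference}
\label{sec_inference}

Section \ref{sec_lemma} gives a general result on critical values. Sections \ref{sec_nospill} and \ref{sec_spill} apply it to the tests without and with spillovers.

Fix a level $\tau\in(0,1)$. The $(1-\tau)$-quantile of a distribution function $F$ is $q=\inf\{x:F(x)\ge1-\tau\}$. We call $F$ increasing at $q$ if $F(x_-)<F(q)<F(x_+)$ whenever $x_-<q<x_+$. If $F$ is continuous at $q$, then $F(q)=1-\tau$. A \emph{period sequence} is a non-random choice of $t=t(T)\in\{1,\dots,T\}$ for each $T$.

\subsection{Critical values from pre-treatment periods}
\label{sec_lemma}

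Let $\{Z_t\}$ be a real stationary ergodic process with marginal distribution function $F$. Let $S_1,\dots,S_T$ be real random variables on the same probability space, which may change with $T$, and put $\widehat F(x)=T^{-1}\sum_{t=1}^T\ind\{S_t\le x\}$. Denote the $(1-\tau)$-quantiles of $F$ and $\widehat F$ by $q$ and $\widehat q$.

\begin{lemma}
\label{lem}
Suppose $(S_t,Z_t)\to_d(Z_1,Z_1)$ along every period sequence. Then $\widehat F(x)\to_pF(x)$ at every continuity point $x$ of $F$. If, in addition, $F$ is continuous and increasing at $q$, then $\widehat q\to_pq$, and $\Pr(P>\widehat q)\to\tau$ for any statistic $P$ with $P\to_dZ_1$.
\end{lemma}

The hypothesis concerns one period at a time. It leaves the dependence among $S_1,\dots,S_T$ and $P$ unrestricted.

\subsection{Testing without spillover effects}
\label{sec_nospill}

Suppose $\alpha_2=\dots=\alpha_N=0$, and consider $H_0:\alpha_1=0$. Let $\beta_1=(a_1,b_1')'$ and $\widehat\beta_1=(\widehat a_1,\widehat b_1')'$. The test statistic is $P=(y_{1,T+1}-x_{T+1}'\widehat\beta_1)^2$. Its pre-treatment counterparts are $S_t=(y_{1,t}-x_t'\widehat\beta_1^{(t)})^2$, where the estimator $\widehat\beta_1^{(t)}$ may vary with $t$. Set $Z_t=u_{1,t}^2$, and define $F,\widehat F,q,\widehat q$ as in Section \ref{sec_lemma}. The test rejects when $P>\widehat q$.

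\begin{assum}
\label{as2}
\emph{(a)} $\{u_{1,t}\}$ is stationary and ergodic with mean zero;\\
\emph{(b)} $E|u_{1,t}|<\infty$;\\
\emph{(c)} $\max_{t\le T+1}\|C_T^{-1}x_t\|=O_p(1)$ for some positive definite matrices $C_T$;\\
\emph{(d)} $\|C_T(\widehat\beta_1-\beta_1)\|$ and $\max_{t\le T}\|C_T(\widehat\beta_1^{(t)}-\beta_1)\|$ are $o_p(1)$;\\
\emph{(e)} $F$ is continuous and increasing at $q$.
\end{assum}

\begin{thm}
\label{thm2}
Under Assumption \ref{as2}, for any fixed $\alpha_1$,\\
\emph{(a)} $P\to_d(u_{1,1}+\alpha_1)^2$;\\
\emph{(b)} $\widehat F(x)\to_pF(x)$ at every continuity point $x$ of $F$;\\
\emph{(c)} $\widehat q\to_pq$;\\
\emph{(d)} $\Pr(P>\widehat q)\to\tau$ if $H_0$ holds.
\end{thm}

\subsection{Testing with spillover effects}
\label{sec_spill}

Now allow spillovers, and consider $H_0:C\alpha=d$ for given $C$ and $d$. With a weighting matrix $\Xi_T$, the test statistic is
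\[
P=(C\widehat\alpha-d)'\Xi_T(C\widehat\alpha-d).
\]
For $t\le T$, let $\widehat\theta^{(t)}=[\widehat a^{(t)}\ \widehat B^{(t)}]$ estimate $\theta_0$, and let $\widehat u_t=Y_t-\widehat\theta^{(t)}x_t$. The leading choices are the full-sample fit $\widehat\theta$ and the leave-one-out fit, which omits period $t$ from \eqref{eq_scm}. The pre-treatment statistics and their population versions are
\[
S_t=\widehat u_t'\,G(\widehat B^{(t)})'C'\Xi_TC\,G(\widehat B^{(t)})\,\widehat u_t,
\qquad
Z_t=u_t'G'C'\Xi CGu_t,
\]
where $\Xi$ is the non-random limit of $\Xi_T$. CD denote $S_t$, $Z_t$ and $Z_1$ by $\widehat P_t$, $P_t(\theta_0)$ and $P_\infty$. Define $F,\widehat F,q,\widehat q$ as in Section \ref{sec_lemma}, and again reject when $P>\widehat q$.

\begin{assum}
\label{as3}
\emph{(a)} Assumption \ref{as1} is satisfied;\\
\emph{(b)} $\{u_t\}$ is ergodic, with $E\|u_t\|^2<\infty$;\\
\emph{(c)} $\max_{t\le T+1}\|D_T^{-1}x_t\|=O_p(1)$ for some non-random positive definite matrices $D_T$;\\
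\emph{(d)} in the Frobenius norm, $\|(\widehat\theta-\theta_0)D_T\|_F$, $\max_{t\le T}\|(\widehat\theta^{(t)}-\theta_0)D_T\|_F$ and $\max_{t\le T}\|\widehat B^{(t)}-B\|_F$ are $o_p(1)$;\\
\emph{(e)} $F$ is continuous and increasing at $q$;\\
\emph{(f)} $\Xi_T\to_p\Xi$.
\end{assum}

We use parts (c) and (d) only to deduce that
\begin{equation}
\label{eq_period}
\widehat u_t-u_t\to_p0\quad\text{and}\quad\widehat B^{(t)}\to_pB\qquad\text{along every period sequence.}
\end{equation}

\begin{thm}
\label{thm3}
Under Assumption \ref{as3} and $H_0$,\\
\emph{(a)} $P\to_dZ_1$;\\
\emph{(b)} $\widehat F(x)\to_pF(x)$ at every continuity point $x$ of $F$, and hence throughout any neighborhood of $q$ on which $F$ is continuous;\\
\emph{(c)} $\widehat q\to_pq$;\\
\emph{(d)} $\Pr(P>\widehat q)\to\tau$.\\
These conclusions remain true if the second moment in Assumption \ref{as3}(b) is dropped and Assumption \ref{as3}(c)--(d) is replaced by \eqref{eq_period}.
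\end{thm}

Part (d) says that the test has correct asymptotic size. The last sentence goes slightly beyond CD's theorem, and we use it in Section \ref{sec_factor}.

\section{Discussion}
\label{sec_discussion}

\subsection{Atoms near the critical value}
\label{sec_atoms}

CD phrase part (b) of Theorems \ref{thm2} and \ref{thm3} for all $x$ near $q$, and their proof uses $\Pr(Z_1=x)=0$ for such $x$. If part (e) of the assumptions is read as continuity near $q$, their statement follows from ours. If it is read as continuity at the single point $q$, parts (a), (c) and (d) still hold as we prove them. The restriction to continuity points in (b) is then unavoidable.

\begin{eg}
(Discrete errors) Let $v_t$ be i.i.d.\ and symmetric, taking values in $\{\pm r:r\in\mathbb Q\cap[1,2]\}$, each with positive probability. Take $N=2$, $Y_t(0)=(v_t,0)'$, $A=C'=(1,0)'$, $\alpha=0$, $d=0$, $\Xi_T=1$ and $\widehat\theta^{(t)}=\widehat\theta$. Each $\mathcal W^{(i)}$ is a single point, so $\widehat B=B$ and $\widehat a=(\bar v,-\bar v)'$, where $\bar v=T^{-1}\sum_{t\le T}v_t$. It follows that $A'MA=2$, $S_t=(v_t-\bar v)^2$ and $Z_t=v_t^2$. Choose $\tau=\Pr(v_1^2>2)$, so that $q=2$. Since $\sqrt2$ is irrational, $F$ is continuous and increasing at $q$, and Assumption \ref{as3} holds with $D_T=I$.

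Fix a rational $r\in(1,2)$, let $p=\Pr(v_1=r)$, and pick $\epsilon>0$ with $\Pr(r<v_1\le r+\epsilon)\le p/2$. When $0<|\bar v|<\epsilon$, the interval $[\bar v-r,\bar v+r]$ lies in $(-r,r+\epsilon]$ or in $[-r-\epsilon,r)$. Each of these contains $v_1$ with probability at most $F(r^2)-p/2$. By the law of large numbers,
\[
\widehat F(r^2)\le F(r^2)-p/2+o_p(1)\quad\text{on the event }\{0<|\bar v|<\epsilon\}.
\]
No atom of $v_T$ has mass above $1/2$, so $\Pr(\bar v=0)\le1/2$, and the event has probability at least $1/2-o(1)$. Convergence therefore fails at each such $r^2$, and these points accumulate at $q$.
\end{eg}

\subsection{The stationary factor model}
\label{sec_factor}

Condition \eqref{eq_period} can be checked without finding a rate of convergence. Consider the factor model $y_{i,t}(0)=\eta_t+\lambda_t'\mu_i+\varepsilon_{i,t}$, and let $z_t\in\mathbb R^N$ have entries $\lambda_t'\mu_i+\varepsilon_{i,t}$.

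\begin{prop}
\label{prop}
Suppose $\{z_t\}$ is stationary and ergodic with a finite, positive definite covariance matrix, and let $\{\eta_t\}$ be arbitrary. Then Assumption \ref{as1}(a)--(c) holds, $\{u_t\}$ is ergodic, and both the full-sample and the leave-one-out fits satisfy \eqref{eq_period}.
\end{prop}

Given Assumptions \ref{as1}(d) and \ref{as3}(e)--(f), the test is thus valid with either fit. CD's Lemma 3 treats the full-sample fit, while their main simulations use the leave-one-out fit. In the stationary case, that lemma requires $2+\delta$ moments and restricts $\eta_t$, though it assumes ergodicity only for first and second moments. It also treats cointegrated factors, for which we do not revisit the verification of Assumption \ref{as3}.

\subsection{Comparison with alternative proofs}
\label{sec_comparison}

CD's proof of Theorem \ref{thm3} selects three auxiliary sequences and three events of high probability. On these events, two chains of norm inequalities give an envelope for $|S_t-Z_t|$. The proof then replaces the indicator by a smooth function, tunes a bandwidth to the envelope, and splits $\widehat F-F$ into four terms. These are handled by the mean value theorem, Markov's inequality, dominated convergence and the ergodic theorem. The second moment is needed to integrate the envelope. Of these steps, we keep only the ergodic theorem.

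\citet[Theorem 2]{CWZ18} avoid smoothing. They start from a bound on the mean squared error of the statistics and use Chebyshev's inequality to set aside the indices with large errors. They control the remaining indices through a bounded density and uniform convergence of the empirical distribution of the population statistics. This delivers a finite-sample bound, which our argument does not. Their theorem does not contain Theorem \ref{thm3}, where no density need exist. We require neither the aggregate error bound, nor the split, nor uniform convergence.

\citet[Proposition 2]{AF} work with independent units. They bound the average absolute error of the residuals, transfer the bound to randomly drawn indices, and use a second independent draw to establish convergence of the empirical distribution. Choosing the least favorable non-random period makes the average error bound and both draws unnecessary.

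\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\section{Proofs}
\label{sec_proofs}

We use three textbook results. For the first two, see \citet[Theorems 2.3 and 2.7]{vdV}. The third is due to \citet{Birkhoff}.
\begin{itemize}
\item \emph{Continuous mapping.} If $X_T\to_dX$, and the measurable map $g$ is continuous at every point of a set that contains $X$ almost surely, then $g(X_T)\to_dg(X)$.
\item \emph{Slutsky.} If $X_T\to_dX$ and $V_T\to_pc$ for a constant $c$, then $(X_T+o_p(1),V_T)\to_d(X,c)$.
\item \emph{Ergodic theorem.} If $\{X_t\}$ is stationary and ergodic and $g$ is measurable, then $\{g(X_t)\}$ is stationary and ergodic. If $E|g(X_1)|<\infty$, then $T^{-1}\sum_{t\le T}g(X_t)\to E[g(X_1)]$ almost surely.
\end{itemize}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
By Assumption \ref{as1}(b)--(c),
\begin{align*}
(I-\widehat B)Y_{T+1}-\widehat a
&=u_{T+1}+(I-\widehat B)\alpha-(\widehat B-B)Y_{T+1}(0)-(\widehat a-a)\\
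&=u_{T+1}+(I-B)A\gamma+o_p(1).
\end{align*}
Multiply by $G(\widehat B)=G+o_p(1)$, and use $G(I-B)A=A$. By Assumption \ref{as1}(a), $u_{T+1}$ is $O_p(1)$ and has mean zero, so both claims follow.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem}}]
Let $x$ be a continuity point of $F$, and put $g(s,z)=|\ind\{s\le x\}-\ind\{z\le x\}|$. For each $T$, let $t^*$ maximize $E[g(S_t,Z_t)]$ over $t\le T$. This is a period sequence. The map $g$ is continuous and zero at $(z,z)$ for every $z\ne x$, and $Z_1\neq x$ almost surely. By continuous mapping, the zero-one variable $g(S_{t^*},Z_{t^*})$ tends to zero in distribution, and hence in mean. Therefore
\[
E\left|\widehat F(x)-\frac1T\sum_{t=1}^T\ind\{Z_t\le x\}\right|\le E[g(S_{t^*},Z_{t^*})]\to0,
\]
and the ergodic theorem gives $\widehat F(x)\to_pF(x)$.

Now let $F$ be continuous and increasing at $q$. It has continuity points $x_-<q<x_+$ arbitrarily close to $q$, and these satisfy $F(x_-)<1-\tau<F(x_+)$. With probability tending to one the same inequalities hold for $\widehat F$, and then $x_-\le\widehat q\le x_+$. Thus $\widehat q\to_pq$. Finally, $P-\widehat q\to_dZ_1-q$, which has no atom at zero, so $\Pr(P>\widehat q)\to1-F(q)=\tau$.
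\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
Along any period sequence,
\[
|x_t'(\widehat\beta_1^{(t)}-\beta_1)|\le\|C_T^{-1}x_t\|\,\|C_T(\widehat\beta_1^{(t)}-\beta_1)\|=o_p(1).
\]
Hence $(S_t,Z_t)=((u_{1,t}+o_p(1))^2,u_{1,t}^2)\to_d(Z_1,Z_1)$ by stationarity. Since there are no spillovers and the first entry of $b_1$ is zero, $\alpha'b_1=0$. The same bound for $\widehat\beta_1$ in period $T+1$ then gives $P=(u_{1,T+1}+\alpha_1+o_p(1))^2$, which proves (a). Lemma \ref{lem} gives (b)--(d).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm3}}]
For $t\le T$ we have $u_t-\widehat u_t=(\widehat\theta^{(t)}-\theta_0)D_T\cdot D_T^{-1}x_t$, so Assumption \ref{as3}(c)--(d) implies \eqref{eq_period}.

Under $H_0$, Theorem \ref{thm1} and stationarity give $C\widehat\alpha-d\to_dCGu_1$. Together with $\Xi_T\to_p\Xi$, this proves (a).

Along any period sequence, $u_t$ has the distribution of $u_1$. By \eqref{eq_period}, the continuity of $G(\cdot)$ at $B$, and Slutsky's lemma,
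\[
\bigl(\widehat u_t,\ u_t,\ G(\widehat B^{(t)}),\ \Xi_T\bigr)\to_d(u_1,\ u_1,\ G,\ \Xi).
\]
The pair $(S_t,Z_t)$ is a fixed polynomial function of the left side, so $(S_t,Z_t)\to_d(Z_1,Z_1)$. As a function of $u_t$, the process $Z_t$ is stationary and ergodic. Lemma \ref{lem} gives (b)--(d).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop}}]
Let $m$ and $\Omega$ be the mean and covariance matrix of $z_1$. Fix a period sequence $t$, and let $\widehat m$ and $\widehat\Omega$ be the sample mean and covariance matrix of $z_s$ over the periods $s$ used in $\widehat\theta^{(t)}$. Omitting period $t$ changes $\sum_sz_s$ and $\sum_sz_sz_s'$ by $O_p(1)$. So, for either fit, the ergodic theorem gives $(\widehat m,\widehat\Omega)\to_p(m,\Omega)$.

The weights sum to one, so the time effects cancel in \eqref{eq_scm}. With $e_i$ the $i$th unit vector, row $i$ of $\widehat B^{(t)}$ therefore minimizes $(e_i-w)'\widehat\Omega(e_i-w)$ over $\mathcal W^{(i)}$, and $\widehat a^{(t)}=(I-\widehat B^{(t)})\widehat m$. With $\Omega$ in place of $\widehat\Omega$, this problem has a unique solution $b_i$ by strict convexity. If $\Omega_n\to\Omega$, every limit point of solutions for $\Omega_n$ solves the problem for $\Omega$. Since $\mathcal W^{(i)}$ is compact, those solutions converge to $b_i$. Hence $\widehat B^{(t)}\to_pB$ and $\widehat a^{(t)}\to_pa=(I-B)m$. For the full-sample fit, this is Assumption \ref{as1}(b).

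It follows that $u_s=(I-B)(z_s-m)$ is stationary and ergodic with mean zero. Moreover,
\[
u_t-\widehat u_t=(\widehat a^{(t)}-a)+(\widehat B^{(t)}-B)z_t=o_p(1),
\]
which completes \eqref{eq_period}. Likewise $(\widehat B-B)Y_{T+1}(0)=(\widehat B-B)z_{T+1}=o_p(1)$, which is Assumption \ref{as1}(c).
\end{proof}

\end{document}
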